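# Shared Deconfounding Scores: How Many Causal Questions Can One Representation Answer?

Claude

*Autonomous unpublished manuscript*

## Abstract

A deconfounding score is a reduction of the covariates that leaves a causal effect unbiased. Such scores have been studied for one causal question at a time, although representations are usually built to be reused. We ask how many treatment–outcome pairs one score can serve, in the model with $p$ Gaussian covariates and arbitrary link functions. For questions in mutually orthogonal planes, with correlations $\rho_i\ge0$ between their outcome and treatment indices, the smallest linear score has dimension exactly $\lceil\sum_i 2\rho_i/(1+\rho_i)\rceil$. For $O(p)$ questions with random coefficients, there is a sharp threshold at
$$\sum_i\Big(1-\sqrt{1-\rho_i^2}\Big)=p .$$
Below it, a linear score discards a constant fraction of the dimensions and is exactly unbiased for every question. Above it, every shared score determines the full covariate vector, even if it is nonlinear or randomized. We extend the threshold to studies with several treatments and outcomes. For equal correlations we also compute the optimal tradeoff between dimension and overlap. It shows that the overlap optimality of prognostic scores, known for one question, fails when the score is shared.

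## 1 Introduction

Large observational cohorts are used to answer many causal questions. Each question has its own treatment and outcome, but all draw on the same baseline covariates. It would be convenient to compress those covariates once, and then release, match on, or adjust for the same summary in every analysis.

The classical way to build such a summary is to stack a propensity score (Rosenbaum and Rubin, 1983) or a prognostic score (Hansen, 2008) for each question. This uses one dimension per question. Once there are as many questions as covariates, the stack typically recovers all of the covariates, so it neither compresses them nor improves overlap.

D'Amour and Franks (2021) showed that there are other choices. In a Gaussian model, they found a hyperbola of linear deconfounding scores, valid for all link functions, that joins the two classical scores. For one question, its interior saves no dimension, and its prognostic endpoint has the best overlap (Clivio et al., 2026). We show that the extra freedom becomes valuable when a score must be shared. For example, if each outcome index has correlation $0.1$ with its treatment index, a nontrivial score can serve about $200p$ random questions. Stacking stops at $p$.

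Our results are as follows.

- We find the exact minimal dimension of a shared linear score for orthogonal questions (Theorem 1).
- We assign each study an explicit *load*, and prove that nontrivial shared scores disappear when the total load of random studies crosses $p$ (Theorem 2).
- Below the threshold, we find the optimal dimension and overlap for equally correlated questions (Theorem 3), and show that stacked prognostic scores are strictly suboptimal (Corollary 1).

## 2 Preliminaries

### 2.1 Setting and Notation

Let $X\sim N(0,I_p)$. Other nonsingular covariances reduce to this one by whitening. A *question* is a pair of vectors $(\alpha,\beta)$ in $\mathbb R^p$. It has a binary treatment $T$ and potential outcomes $Y(0),Y(1)$, unconfounded given $X$, with
$$m_0(X):=E[Y(0)\mid X]=f_Y(\alpha'X),\qquad e(X):=P(T=1\mid X)=f_T(\beta'X).$$
The target is the average treatment effect on the treated, $\tau=E[Y(1)-Y(0)\mid T=1]$.

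A *representation* $d$ is a measurable function of $X$ and, possibly, of independent noise. Adjusting for it gives
$$\tau_d=E[Y\mid T=1]-E\big[E[Y\mid d,T=0]\mid T=1\big].$$
Write $e_d=P(T=1\mid d)$. Given $d$, the treated and control means of $Y(0)$ differ by $\operatorname{Cov}(m_0(X),e(X)\mid d)/\{e_d(1-e_d)\}$. Averaging over the treated gives the version of D'Amour and Franks's bias formula that we need:
$$\tau_d-\tau=\frac1{P(T=1)}\,E\left[\frac{\operatorname{Cov}(m_0(X),e(X)\mid d)}{1-e_d}\right].\tag{1}$$

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\perp$ refers to the trace inner product. We write $\operatorname{sym}(A)=(A+A')/2$. A symmetric matrix has positive and negative parts $A_+$ and $A_-$, with $A=A_+-A_-$. All projections are orthogonal.

### 2.2 Dimension and Overlap of Linear Representations

A *linear* representation is equivalent to $d=PX$ for a projection $P$, and its dimension is $\operatorname{rank}P$.

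Its overlap is governed by $\beta'P\beta$. Indeed, for a unit vector $\beta$, the reduced propensity score has the law of $E[f_T(W_1)\mid W_s]$, where $W$ is a Brownian motion and $s=\beta'P\beta$. This is a martingale in $s$, so the expectation of any convex function of $e_d$ is nondecreasing in $s$. Smaller values of $\beta'P\beta$ therefore mean less extreme propensity scores.

## 3 Related Work

The closest work is that of D'Amour and Franks (2021) and Clivio et al. (2026). The first paper derives the hyperbola and conjectures that the prognostic score has the best overlap. The second proves this on the hyperbola, under regularity conditions on the links. Both treat a single question. Work on multiple causes, such as Wang and Blei (2019), tries to recover unobserved confounders. Here all confounders are observed.

Making Gaussian variables conditionally independent is the subject of stochastic realization theory. For two blocks, the minimal dimension is the rank of their cross-covariance (van Putten and van Schuppen, 1983), and Hanna et al. (2023) study several blocks. That theory separates every pair of variables across blocks. We separate only the listed pairs, and this is the source of the savings.

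Choosing one projection under many criteria is the subject of Tantipongpipat et al. (2019). We use their extreme-point argument, which extends Pataki (1998). It leaves $O(\sqrt N)$ fractional eigenvalues under $N$ constraints, so we need a further step to obtain a projection that meets all our equations exactly.

Theorem 2 is a threshold for a random semidefinite feasibility problem. The best-known problem of this kind is ellipsoid fitting (Saunderson et al., 2012), whose threshold of $p^2/4$ was recently established (see Misiakiewicz and Wen, 2026; Koehler and Sohn, 2026). Our threshold is linear in $p$ and does not use those results. Its impossibility half applies the escape theorem of Gordon (1988). That half is similar in spirit to the Wasserstein bound of Montanari and Zhou (2022) for projections of a Gaussian point cloud. Their problem concerns empirical laws of projections of fixed rank. Our existence half constructs a projection of rank proportional to $p$ that satisfies each constraint individually.

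## 4 Shared Deconfounding Scores

### 4.1 A Covariance Condition

Scores on the hyperbola are valid whatever the links are. We ask the same of a shared score, which may depend on all the coefficient vectors.

**Definition 1.** A representation $d$ is a *shared deconfounding score* for a list of questions if $\tau_d=\tau$ for every listed question, every bounded measurable $f_Y$, and every measurable $f_T$ with values in $(0,1)$. It is *trivial* if $X$ is almost surely a function of $d$.

A trivial score has $e_d=e(X)$ for every question, so it gives no gain in overlap.

**Proposition 1 (Residual Covariance).** *Let $Q_d=E[\operatorname{Cov}(X\mid d)]$. Every shared score satisfies*
$$\alpha'Q_d\,\beta=0\quad\text{for every listed }(\alpha,\beta).\tag{2}$$
*It is trivial exactly when $Q_d=0$. For $d=PX$ we have $Q_d=I-P$, and (2) is also sufficient.*

*Proof.* In (1), take $f_Y=f$ and $f_T=\frac12+tg$ with $f,g$ bounded. Dividing by $t$ and letting $t\to0$ gives $E\operatorname{Cov}(f(\alpha'X),g(\beta'X)\mid d)=0$. Truncations of the identity converge in $L^2$, so (2) follows. The second claim holds because $\operatorname{tr}Q_d=E|X-E[X\mid d]|^2$. Given $PX$, the two indices are jointly Gaussian with covariance $\alpha'(I-P)\beta$. If this vanishes they are conditionally independent, and (1) is zero. ∎

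### 4.2 Fewer Dimensions Than Questions

Suppose first that the questions involve independent parts of $X$. Stacking then needs one dimension for each question, and it may seem that there is nothing to share.

**Theorem 1 (Orthogonal Questions).** *Let $(\alpha_i,\beta_i)$, $i\le N$, be pairs of unit vectors that span mutually orthogonal planes, with $\rho_i=\alpha_i'\beta_i\in[0,1)$. The smallest dimension of a shared linear score is*
$$\left\lceil\sum_{i=1}^N\frac{2\rho_i}{1+\rho_i}\right\rceil .$$

*Proof.* Put $a_i=(1+\rho_i)/2$ and $b_i=(1-\rho_i)/2$. There are orthonormal vectors $u_1,v_1,\dots,u_N,v_N$ with
$$\alpha_i=\sqrt{a_i}\,u_i+\sqrt{b_i}\,v_i,\qquad \beta_i=\sqrt{a_i}\,u_i-\sqrt{b_i}\,v_i .$$
With $x_i=u_i'Pu_i$ and $y_i=v_i'Pv_i$, condition (2) reads $a_ix_i-b_iy_i=\rho_i$. Hence $\operatorname{rank}P\ge\sum_ix_i\ge\sum_i\rho_i/a_i$.

Conversely, the equation holds on the segment from $(\rho_i/a_i,0)$ to $(1,1)$. Moving along these segments, we can make $\sum_i(x_i+y_i)$ equal the stated integer $k$. By the Schur–Horn theorem (Horn, 1954), every vector in $[0,1]^{2N}$ with integer sum $k$ is the diagonal of a real projection of rank $k$. ∎

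For instance, ten independent questions with $\rho_i=0.05$ have a common scalar score. Their ten hyperbolic families intersect.

## 5 Shared Scores with Gaussian Coefficients

We now allow more questions than covariates, and allow questions within a study to have treatments or outcomes in common.

Study $i$ has a $p\times q_i$ matrix $V_i$ of coefficient vectors and a list $E_i$ of pairs of distinct columns. These pairs are its questions. We use the random-effects model
$$V_i=G_iR_i^{1/2},\qquad i=1,\dots,N,$$
where the $R_i$ are deterministic correlation matrices and all entries of the $G_i$ are independent $N(0,1/p)$. As $p\to\infty$, we assume that for a fixed $K$,
$$N\le Kp,\qquad q_i\le K,\qquad R_i\succeq I/K.\tag{3}$$
"With high probability" means with probability tending to one over the coefficients.

### 5.1 The Load of a Study

**Definition 2.** The *load* of a study with correlation matrix $R$ and list $E$ is
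$$\ell=\min\big\{\|F-I\|_F^2:\ F\in\mathbb R^{q\times q},\ (R^{1/2}FF'R^{1/2})_{jk}=0\text{ for all }\{j,k\}\in E\big\}.$$

The indices of the study have limiting law $N(0,R)$. The load is the squared 2-Wasserstein distance, in whitened coordinates, from this law to the nearest Gaussian law in which the listed pairs are uncorrelated.

**Proposition 2 (Explicit Loads).** *A single question with correlation $\rho$ has load $\ell(\rho)=1-\sqrt{1-\rho^2}$. A study that pairs each of its outcome indices with each of its treatment indices has load $\sum_j\ell(\rho_j)$, where the $\rho_j$ are the canonical correlations between the two groups.*

The proof is in Appendix A. The second case covers the average treatment effect, for which it suffices to separate one treatment index from the indices of both potential outcomes. The load is then $\ell(r)$, where $r$ is the multiple correlation of the treatment index with those two.

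### 5.2 A Sharp Threshold

Projections of $\mathbb R^p$ have up to $p^2/4$ free parameters, and each question imposes one equation. Counting parameters would therefore suggest room for order $p^2$ questions. The actual limit is set by the total load.

**Theorem 2 (Capacity).** *Assume (3), let $L=\sum_i\ell_i$, and fix $\varepsilon\in(0,1)$.*

*(a) If $L\ge(1+\varepsilon)p$, then with high probability every shared deconfounding score is trivial. More precisely, whenever $L>p+1$, a nontrivial one exists with probability at most*
$$\exp\left(-\frac{(L-p-1)^2}{8\sum_iq_i}\right).$$

*(b) If $L\le(1-\varepsilon)p$, there is a constant $c=c(K,\varepsilon)>0$ such that, with high probability, some shared linear score $PX$ satisfies*
$$\operatorname{rank}P\le(1-c)p\qquad\text{and}\qquad\beta'P\beta\le|\beta|^2-c\ \text{ for every treatment vector }\beta.$$

The proof is in Appendices B and C. Part (a) covers all representations, while part (b) needs only a deterministic linear one. Thus nonlinearity and randomization do not raise the capacity.

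For (a), we find a linear combination $H$ of the matrices $\operatorname{sym}(\alpha\beta')$ that is positive definite. Condition (2) gives $\operatorname{tr}(Q_dH)=0$, which forces $Q_d=0$. For (b), we perturb the same combination and use the imaginary part of its resolvent as an approximate residual covariance. We then turn this matrix into a projection and cancel the remaining errors exactly, using a small set of reserved coordinates.

Some condition on the relative position of the studies is necessary. In the notation of Theorem 1's proof, let $u_1,\dots,u_p$ be an orthonormal basis, let $v_i=u_{i+1}$ cyclically, and let all correlations equal $\rho>0$. Then $\sum_i\operatorname{sym}(\alpha_i\beta_i')=\rho I$. These $p$ questions force triviality however small $\rho$ is.

### 5.3 Optimal Dimension and Overlap

Now let each study be a single question with the same correlation $\rho\in(0,1)$, and let $N/p\to\nu$ with $0<\nu<1/\ell(\rho)$. We measure overlap by the worst case over questions,
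$$\omega(P)=\max_i\beta_i'P\beta_i .$$
For $y\in\mathbb R$ and $\lambda\ge0$, put
$$\chi_\pm=\tfrac12\Big(y\rho-\lambda\pm\sqrt{y^2-2y\rho\lambda+\lambda^2}\Big).$$
Let $\mu_{y,\lambda}$ be the generalized Marchenko–Pastur law whose Stieltjes transform $w=\int(x-z)^{-1}d\mu_{y,\lambda}(x)$, for $\operatorname{Im}z>0$, is the unique solution in the upper half-plane of
$$z=-\frac1w+\nu\left(\frac{\chi_+}{1+\chi_+w}+\frac{\chi_-}{1+\chi_-w}\right).$$

**Theorem 3 (Dimension and Overlap).** *For all $\theta,\lambda\ge0$, the minimum over shared linear scores satisfies*
$$\min_P\left\{\theta\,\frac{\operatorname{rank}P}{p}+\lambda\nu\,\omega(P)\right\}\ \longrightarrow\ \mathcal V(\theta,\lambda):=\max_{y\in\mathbb R}\left\{\nu\rho y-\int(x-\theta)_+\,d\mu_{y,\lambda}(x)\right\}$$
*in probability.*

In particular, the smallest relative dimension tends to $\mathcal V(1,0)$, and the best value of $\omega$ tends to $\mathcal V(0,1)/\nu$. The lower bound in the proof uses only the *sum* of the $N$ equations (2). To first order, enforcing all of them costs no more than enforcing their sum.

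**Corollary 1 (Prognostic Scores Are Suboptimal).** *Let $P_\alpha$ project onto the span of $\alpha_1,\dots,\alpha_N$. For every $0<\nu<1/\ell(\rho)$, in probability,*
$$\omega(P_\alpha)\longrightarrow\rho^2+(1-\rho^2)\min(\nu,1)\ >\ \mathcal V(0,1)/\nu .$$

Both proofs are in Appendix D. The stack loses because the prognostic scores of the other questions help to predict each treatment. The optimal shared score removes part of that information, even when there are fewer questions than covariates.

## 6 Examples

The table evaluates Theorems 1 and 2 for equally correlated questions. The entries come from the formulas, not from simulation.

| Correlation $\rho$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | Stacking |
|---|---|---|---|---|---|---|
| Dimension for 100 orthogonal questions | 19 | 40 | 67 | 86 | 95 | 100 |
| Threshold value of $N/p$ for random questions | 199.5 | 31.5 | 7.46 | 2.95 | 1.77 | 1 |

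The gain is largest when the indices are weakly correlated, where the threshold is close to $2p/\rho^2$. At $\rho=0.75$, the value simulated by Clivio et al. (2026), a shared score still serves almost three times as many questions as a stack.

## 7 Discussion

General deconfounding scores can be shared far more efficiently than propensity or prognostic scores. In the Gaussian model, each study uses a fixed amount of the $p$ available dimensions, determined by its own correlations, and these amounts add.

The results concern the population problem with known coefficients. We have not studied estimated scores. Our overlap comparison also applies to analyses that adjust for the whole shared score. An analyst who can make a further reduction for each question may obtain better overlap for that question.

Two extensions seem natural. One is to allow order $p^2$ questions with correlations of order $p^{-1/2}$, where the load constraint should interact with the mechanism behind ellipsoid fitting. The other is to replace independent studies of bounded size with one large, sparse graph of treatments and outcomes.

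## References

- Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C., and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. *AISTATS*. arXiv:2604.00811.
- D'Amour, A. and Franks, A. (2021). Deconfounding scores: Feature representations for causal effect estimation with weak overlap. arXiv:2104.05762.
- Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*.
- Halmos, P. (1950). Normal dilations and extensions of operators. *Summa Brasiliensis Mathematicae*.
- Hanna, O., Li, X., Diggavi, S., and Fragouli, C. (2023). Common information dimension. arXiv:2305.06469.
- Hansen, B. (2008). The prognostic analogue of the propensity score. *Biometrika*.
- Horn, A. (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. *American Journal of Mathematics*.
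- Koehler, F. and Sohn, Y. (2026). Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.
- Misiakiewicz, T. and Wen, G. (2026). The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.
- Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526.
- Pataki, G. (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*.
- Rosenbaum, P. and Rubin, D. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika*.
- Saunderson, J., Chandrasekaran, V., Parrilo, P., and Willsky, A. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM Journal on Matrix Analysis and Applications*.
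- Silverstein, J. and Bai, Z. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*.
- Tantipongpipat, U., Samadi, S., Singh, M., Morgenstern, J., and Vempala, S. (2019). Multi-criteria dimensionality reduction with applications to fairness. arXiv:1902.11281.
- van Putten, C. and van Schuppen, J. (1983). The weak and strong Gaussian probabilistic realization problem. *Journal of Multivariate Analysis*.
- Wang, Y. and Blei, D. (2019). The blessings of multiple causes. *Journal of the American Statistical Association*.

## Appendix A: Duality for the Load and Proof of Proposition 2

Define the linear space
$$\mathcal U_i=\{R_i^{1/2}ZR_i^{1/2}:\ Z\text{ symmetric and supported on }E_i\},$$
and let $\Pi_i$ be the projection onto it. A symmetric matrix $Q$ satisfies (2) for study $i$ exactly when $G_i'QG_i\perp\mathcal U_i$. The constraint in Definition 2 is $FF'\perp\mathcal U_i$. We drop the subscript in the rest of this appendix.

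**Lemma 1.** *Under (3), the following hold.*

*(i) $\ell=\max\{\operatorname{tr}[\Lambda(I+\Lambda)^{-1}]:\Lambda\in\mathcal U,\ \Lambda\succ-I\}$.*

*(ii) Let $\zeta>0$. For all $t<1$ and $\sigma>0$ close enough to $1$ and $0$, depending only on $K$ and $\zeta$, there is $\Lambda\in\mathcal U$ with $\|\Lambda\|\le K^3$ such that $S=(I+2t\Lambda+\Lambda^2)^{-1}$ satisfies*
$$S+\sigma I\perp\mathcal U,\qquad\operatorname{tr}(\Lambda^2S)\le\ell+\zeta .$$

*Proof.* For $\Lambda\succ-I$ and vectors $x,g$, completing the square gives
$$|x-g|^2+x'\Lambda x\ \ge\ g'\Lambda(I+\Lambda)^{-1}g,\tag{4}$$
with equality at $x=(I+\Lambda)^{-1}g$. Suppose $\Lambda\in\mathcal U$ and $FF'\perp\mathcal U$. Summing (4) over the columns of $F$ and $I$ gives
$$\|F-I\|_F^2\ge\operatorname{tr}[\Lambda(I+\Lambda)^{-1}].\tag{5}$$

Let $\mathcal D=\{\Lambda\in\mathcal U:\Lambda\succeq-\frac K{K+1}I\}$. Every $\Lambda\in\mathcal U$ has $\operatorname{tr}(R^{-1}\Lambda)=0$. Since $I/K\preceq R\preceq KI$, each $\Lambda\in\mathcal D$ satisfies
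$$\operatorname{tr}(I+\Lambda)\le K\operatorname{tr}[R^{-1}(I+\Lambda)]\le K^3 .$$
So $\mathcal D$ is compact, and its members have spectrum in $J=[-\frac K{K+1},K^3]$.

Put $\psi_t(x)=\int_0^x(1+2tu+u^2)^{-1}du$, so that $\psi_1(x)=x/(1+x)$. Maximize
$$\operatorname{tr}\psi_t(\Lambda)+\sigma\operatorname{tr}\Lambda$$
over $\mathcal D$. The value at $\Lambda=0$ is zero. If $\Lambda\in\mathcal D$ has eigenvalue $-K/(K+1)$, then $\operatorname{tr}\psi_1(\Lambda)=q-\operatorname{tr}(I+\Lambda)^{-1}\le-1$. Moreover, $\psi_t(x)+\sigma x\to\psi_1(x)$ uniformly on $J$ as $(t,\sigma)\to(1,0)$. For $(t,\sigma)$ at or near $(1,0)$, a maximizer therefore lies in the interior of $\mathcal D$ relative to $\mathcal U$. Its first-order condition is $S+\sigma I\perp\mathcal U$.

At $(t,\sigma)=(1,0)$, this says that $F=(I+\Lambda)^{-1}$ is feasible. That $F$ gives equality in (5), proving (i).

For nearby $(t,\sigma)$, the first-order condition gives $\operatorname{tr}(\Lambda S)=-\sigma\operatorname{tr}\Lambda$. Hence
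$$\operatorname{tr}(\Lambda^2S)=\operatorname{tr}[(\Lambda+\Lambda^2)S]+\sigma\operatorname{tr}\Lambda .$$
The function $(x+x^2)/(1+2tx+x^2)+\sigma x$ also tends to $\psi_1(x)$ uniformly on $J$. Together with (i), this proves (ii). ∎

**Proof of Proposition 2.** For one question, put $a=(1+\rho)/2$ and $b=(1-\rho)/2$. In the eigenbasis of $R$, the members of $\mathcal U$ are $y\operatorname{diag}(a,-b)$. Since $b(1+ay)+a(1-by)=1$, Lemma 1(i) and Cauchy–Schwarz give
$$\ell=2-\min_{-1/a<y<1/b}\left\{\frac1{1+ay}+\frac1{1-by}\right\}=2-(\sqrt a+\sqrt b)^2=1-\sqrt{1-\rho^2}.$$

For two fully paired groups, an invertible change of variables within each group conjugates $\mathcal U$ by an orthogonal matrix, so it preserves the load. We may thus take $R$ in canonical form, a direct sum of $2\times2$ correlation matrices and an identity matrix. The direct sum of the optimal matrices $F$, extended by the identity, is feasible in Definition 2. The direct sum of the optimal matrices $\Lambda$, extended by zero, is feasible in Lemma 1(i). Both have value $\sum_j\ell(\rho_j)$. ∎

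## Appendix B: Proof of Theorem 2(a)

We use Gordon's (1988) inequality, combined with Gaussian concentration, in the following form. Let $\Gamma$ be a $k\times n$ standard Gaussian matrix and $\mathcal S$ a closed subset of the unit sphere. Let $\mathrm w(\mathcal S)=E\max_{x\in\mathcal S}g'x$, where $g\sim N(0,I_n)$. Then, for $u\ge0$,
$$P\Big(\min_{x\in\mathcal S}|\Gamma x|\le\sqrt{k-1}-\mathrm w(\mathcal S)-u\Big)\le e^{-u^2/2}.$$

Let $n=\sum_iq_i$ and $G=[G_1,\dots,G_N]$. Let $\Lambda=\bigoplus_i\Lambda_i$, where $\Lambda_i$ is optimal in Lemma 1(i). Taking $F=0$ in Definition 2 shows that $L\le n$, so $n>p+1$.

Let $\mathcal S$ be the set of unit vectors with $x'\Lambda x\le0$. For $x\in\mathcal S$, apply (4) to the vector $(g'x)_+x$. This gives
$$(g'x)_+^2\le|g|^2-g'\Lambda(I+\Lambda)^{-1}g .$$
The right side has mean $n-L$, so $\mathrm w(\mathcal S)\le\sqrt{n-L}$.

Almost surely $G'$ is injective, and its range is a uniformly random $p$-dimensional subspace. It has the same law as $\ker\Gamma$ with $k=n-p$. Take
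$$u=\sqrt{n-p-1}-\sqrt{n-L}\ \ge\ \frac{L-p-1}{2\sqrt n}.$$
Except with the probability stated in the theorem, the range of $G'$ misses $\mathcal S$. In that case $H=G\Lambda G'$ is positive definite. Every shared score satisfies
$$\operatorname{tr}(Q_dH)=\sum_i\operatorname{tr}(\Lambda_iG_i'Q_dG_i)=0 .$$
Since $Q_d\succeq0$, it follows that $Q_d=0$, and Proposition 1 shows that $d$ is trivial. ∎

## Appendix C: Proof of Theorem 2(b)

From here on, $o(1)$ denotes a quantity that tends to zero in probability, uniformly over studies. The constants $c,C>0$ may change from line to line. We use three standard facts.

1. Under (3), $\|G\|\le C$ with probability at least $1-e^{-cp}$.
2. If $A_i$ is independent of $G_i$ and $\|A_i\|\le C$, then $G_i'A_iG_i=p^{-1}\operatorname{tr}(A_i)I+o(1)$. This follows from concentration of Gaussian quadratic forms and a union bound.
3. (Silverstein and Bai, 1995.) Let $g_j\sim N(0,I_p/p)$ be independent, and let $\chi_j$ be bounded deterministic reals such that $p^{-1}\sum_j\delta_{\chi_j}$ converges weakly to a finite measure $\pi$. Then the spectral distribution of $\sum_j\chi_jg_jg_j'$ converges. The Stieltjes transform of the limit at $z$, $\operatorname{Im}z>0$, is the unique $w$ with $\operatorname{Im}w>0$ satisfying
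$$z=-\frac1w+\int\frac{\chi}{1+\chi w}\,d\pi(\chi).$$
The case $\pi=0$ is covered by adding terms with $\chi_j=0$.

By rotation invariance, Fact 3 applies to $\sum_iG_i\Lambda_iG_i'$, with the $\chi_j$ running over the eigenvalues of the $\Lambda_i$.

### C.1 An Approximate Solution

The next lemma deliberately overcorrects by a term $\sigma_pI$. The reserved coordinates will supply that term in Lemma 3.

**Lemma 2.** *Suppose $L\le(1-\varepsilon)p$, and let $\delta>0$. There are a constant $c=c(K,\varepsilon,\delta)>0$, deterministic numbers $\sigma_p\in[c,\delta]$, and random matrices $0\preceq Q\preceq I$ such that*
$$\Pi_i(G_i'QG_i+\sigma_pI)=o(1).$$
*With high probability, they also satisfy $\operatorname{tr}Q\ge cp$ and $G_i'QG_i\succeq cI$ for all $i$.*

*Proof.* Apply Lemma 1(ii) with $\zeta=\varepsilon/(2K)$, using the same $t\in(0,1)$ and $\sigma\in(0,\delta]$ for all studies. Then
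$$\sum_i\operatorname{tr}(\Lambda_i^2S_i)\le(1-\varepsilon/2)p .$$
Let $\chi_j$ run over the eigenvalues of the $\Lambda_i$. Put $s=\sqrt{1-t^2}$, and define
$$w=t+\mathrm is,\qquad z=-\frac1w+\frac1p\sum_j\frac{\chi_j}{1+\chi_jw},\qquad H=\sum_iG_i\Lambda_iG_i'.$$
For real $\chi$ we have $|1+\chi w|^2=1+2t\chi+\chi^2\ge s^2$. Thus $z$ is bounded, and
$$\eta:=\operatorname{Im}z=s\Big(1-\frac1p\sum_i\operatorname{tr}(\Lambda_i^2S_i)\Big)\in[s\varepsilon/2,\ s].$$

Every subsequence has a further subsequence along which $p^{-1}\sum_j\delta_{\chi_j}$ converges. Along it, $z$ converges too, and $w$ solves the limiting equation in Fact 3. By uniqueness, $p^{-1}\operatorname{tr}(H-z)^{-1}=w+o(1)$.

Let $H_i=H-G_i\Lambda_iG_i'$, which is independent of $G_i$. The resolvents of $H$ and $H_i$ differ by a matrix of rank at most $K$ and norm at most $2/\eta$. Fact 2 therefore gives
$$B_i:=G_i'(H_i-z)^{-1}G_i=wI+o(1).$$
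By the resolvent identity, $G_i'(H-z)^{-1}G_i\,(I+\Lambda_iB_i)=B_i$. Hence
$$G_i'(H-z)^{-1}G_i=w(I+w\Lambda_i)^{-1}+o(1).$$
The imaginary part of the leading term is $sS_i$.

Set $Q=\eta\operatorname{Im}(H-z)^{-1}$. Its eigenvalues have the form $\eta^2/|x-z|^2$ with $x$ real, so they lie in $[0,1]$. We have shown that
$$p^{-1}\operatorname{tr}Q=\eta s+o(1),\qquad G_i'QG_i=\eta sS_i+o(1).$$
Since $S_i\succeq(1+K^3)^{-2}I$ and $S_i+\sigma I\perp\mathcal U_i$, the claims hold with $\sigma_p=\eta s\sigma$. ∎

### C.2 From an Approximate Solution to an Exact Projection

Fix $\delta\in(0,1/6]$ and put $p_0=p-3\lfloor\delta p\rfloor$. Let $G_{i0}$ consist of the first $p_0$ rows of $G_i$.

**Lemma 3.** *Let $\sigma_p\le\delta$ be deterministic and bounded below by a positive constant. Let $Q_0$ be a random $p_0\times p_0$ matrix with $0\preceq Q_0\preceq I$ and*
$$\Pi_i(G_{i0}'Q_0G_{i0}+\sigma_pI)=o(1).$$
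*With high probability there is a projection $Q$ of $\mathbb R^p$ such that, for all $i$,*
$$\Pi_i(G_i'QG_i)=0,\qquad\operatorname{rank}Q\ge\operatorname{tr}Q_0,\qquad G_i'QG_i\succeq G_{i0}'Q_0G_{i0}-o(1)I .$$

*Proof.* Among the last $p-p_0$ coordinates, fix three disjoint blocks. Blocks 1 and 2 have size $h=\lfloor\sigma_pp\rfloor$. Block 3 has size $\lceil C\sqrt p\rceil$, with $C$ large. Write $G_{i1},G_{i2},G_{i3}$ for the corresponding rows of $G_i$.

*Step 1: removing fractional eigenvalues.* Consider the matrices between $0$ and $I$ that have the same trace as $Q_0$ and the same values of $G_{i0}'Q_0G_{i0}$. They form a compact convex set cut out by $O(p)$ linear equations. Replace $Q_0$ by an extreme point of this set.

Suppose it has $r$ eigenvalues in $(0,1)$. Then $r(r+1)/2$ is at most the number of equations. Otherwise a nonzero symmetric perturbation on the span of those eigenvectors would preserve the equations, and small multiples of both signs would be feasible. Thus $r=O(\sqrt p)$.

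For each such eigenvalue $x$, with eigenvector $v$, choose a distinct coordinate vector $u$ in block 3. Replace $xvv'$ by the projection onto $\sqrt x\,v+\sqrt{1-x}\,u$. The result is a projection $Q_1$, supported on the first $p_0$ coordinates and block 3, whose leading block is $Q_0$. Its rank is at least $\operatorname{tr}Q_0$. Chi-squared tail bounds give $\|G_{i3}\|=o(1)$, so
$$G_i'Q_1G_i=G_{i0}'Q_0G_{i0}+o(1).$$
Also $G_{i1}'G_{i1}=\sigma_pI+o(1)$. Therefore
$$\Theta_i:=\Pi_i(G_i'Q_1G_i+G_{i1}'G_{i1})=o(1).\tag{6}$$

*Step 2: a bounded right inverse.* For $Z\in\mathbb R^{h\times h}$, let $\mathcal AZ=(G_{i1}'ZG_{i2})_{i\le N}$, viewed as a vector with $O(p)$ entries. We claim that, with high probability, $\mathcal A$ has a linear right inverse $\mathcal B$ with
$$\|\mathcal Bx\|\le C|x|_\infty.\tag{7}$$

The adjoint is $\mathcal A^*x=\sum_iG_{i1}x_iG_{i2}'$. Fact 1 gives $\|\mathcal A^*x\|\le C|x|_\infty$ and $|\mathcal AZ|_\infty\le C\|Z\|$. Hence the Gram matrix $\Omega=\mathcal A\mathcal A^*$ has $\|\Omega\|_{\infty\to\infty}\le C$. It suffices to prove the same bound for $\Omega^{-1}$ and take $\mathcal B=\mathcal A^*\Omega^{-1}$.

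Write $\Omega=D+\Delta$, where $D$ contains the entries within studies. Each block of $D$ is $\sigma_p^2I+o(1)$ and has bounded size. So $D^{-1}$ is bounded on both $\ell_2$ and $\ell_\infty$, and $\|\Delta\|_{\infty\to\infty}\le C$.

An entry linking different studies is $\Delta_{ab}=\langle W_a,W_b\rangle$. Here each $W_a$ is the outer product of a column of some $G_{i1}$ with a column of $G_{i2}$. Thus $\Delta_{ab}$ is a product of two independent Gaussian inner products, and $E|\Delta_{ab}|^k\le C_kp^{-k}$ for every $k$. A union bound gives $\max_{a,b}|\Delta_{ab}|\le p^{-0.9}$ with high probability.

Next expand $E\operatorname{tr}\Delta^4$. As a vector, $W_a$ has second-moment matrix $p^{-2}I_{h^2}$. Each of the $O(p^4)$ terms involving four distinct studies therefore equals $h^2p^{-8}$. Each of the remaining $O(p^3)$ terms is $O(p^{-4})$, by Hölder's inequality. So $E\operatorname{tr}\Delta^4=O(1/p)$, and $\|\Delta\|\le p^{-0.2}$ with high probability. In particular $\Omega$ is invertible and $\|\Omega^{-1}\|\le C$.

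Finally,
$$\Omega^{-1}=D^{-1}-D^{-1}\Delta D^{-1}+D^{-1}\Delta\Omega^{-1}\Delta D^{-1}.$$
The first two terms are bounded on $\ell_\infty$. The $\ell_\infty$ operator norm of the third is at most
$$C\,\|\Delta\|_{2\to\infty}\,\|\Delta\|\,\sqrt p\ \le\ Cp^{-0.4}p^{-0.2}p^{0.5}\to0 .$$
This proves (7).

*Step 3: exact cancellation.* For $\|Z\|\le1$, define on blocks 1 and 2
$$Q_2(Z)=\frac12I+\frac12\begin{pmatrix}(I-ZZ')^{1/2}&Z\\Z'&-(I-Z'Z)^{1/2}\end{pmatrix}.$$
The block matrix is a form of the dilation of Halmos (1950). It is symmetric and squares to $I$, so $Q_2(Z)$ is a projection. Extending it by zero, we have
$$G_i'Q_2(Z)G_i=G_{i1}'G_{i1}+\operatorname{sym}(G_{i1}'ZG_{i2})+\mathcal R_i(Z),$$
where $\mathcal R_i(Z)$ is symmetric, continuous in $Z$, and of norm at most $C\|Z\|^2$.

By (6) and (7), with high probability the continuous map
$$Z\mapsto-\mathcal B\big(\Theta+\mathcal R(Z)\big)$$
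sends an operator-norm ball of radius $O(|\Theta|_\infty)<1$ into itself. Brouwer's theorem gives a fixed point. There, $G_{i1}'ZG_{i2}=-\Theta_i-\mathcal R_i(Z)$, which is symmetric.

The projections $Q_1$ and $Q_2(Z)$ are supported on disjoint coordinates, so $Q=Q_1+Q_2(Z)$ is a projection. It satisfies
$$G_i'QG_i=G_i'Q_1G_i+G_{i1}'G_{i1}-\Theta_i .$$
All three claims now follow from Step 1. ∎

### C.3 Completing the Proof

Take $\delta=\varepsilon/6$. Then $L\le(1-\varepsilon/2)p_0$ and $N\le2Kp_0$. Apply Lemma 2 in dimension $p_0$ to the matrices $\sqrt{p/p_0}\,G_{i0}$. After rescaling, its output satisfies the hypothesis of Lemma 3, with $\sigma_p$ multiplied by $p_0/p\in[\frac12,1]$.

Let $Q$ be the resulting projection and put $P=I-Q$. Proposition 1 shows that $PX$ is a shared score. With high probability, $\operatorname{rank}Q\ge cp$ and $G_i'QG_i\succeq cI$ for every $i$. Each treatment vector has the form $\beta=G_iu$ with $|u|=1$, so $\beta'Q\beta\ge c$. ∎

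## Appendix D: Proofs of Theorem 3 and Corollary 1

### D.1 Proof of Theorem 3

Define
$$H=\sum_i\operatorname{sym}(\alpha_i\beta_i'),\qquad B=\sum_i\beta_i\beta_i',\qquad A_y=yH-\lambda B-\theta I,$$
$$\Phi_p(y)=p^{-1}\{y\operatorname{tr}H-\operatorname{tr}(A_y)_+\}.$$
We have $yH-\lambda B=\sum_iG_i\Lambda G_i'$, where
$$\Lambda=R^{1/2}\begin{pmatrix}0&y/2\\y/2&-\lambda\end{pmatrix}R^{1/2}$$
has eigenvalues $\chi_\pm$. By Facts 1 and 3, $\Phi_p(y)$ converges in probability to the function $\Phi(y)$ maximized in the theorem. The convergence is uniform on compact sets, since $\Phi_p$ is $2\|H\|$-Lipschitz.

Lemma 2 gives a matrix $0\preceq Q\preceq I$ with $\alpha_i'Q\beta_i=-\sigma_p\rho+o(1)$. Hence, with high probability, $\operatorname{tr}H_-\ge-\operatorname{tr}(QH)\ge cp$. Also $\operatorname{tr}H\ge cp$. Using $\operatorname{tr}(A_y)_+\ge y\operatorname{tr}H_+-Cp$ for $y\ge0$, and $\operatorname{tr}(A_y)_+\ge0$ for $y\le0$, we obtain
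$$\Phi_p(y)\le C-c|y|.\tag{8}$$
So the maximum defining $\mathcal V=\mathcal V(\theta,\lambda)$ is attained, and $\max_y\Phi_p(y)=\mathcal V+o(1)$.

*Lower bound.* A shared linear score has $\operatorname{tr}(PH)=\operatorname{tr}H$. Since $\operatorname{tr}(PA_y)\le\operatorname{tr}(A_y)_+$, every $y$ satisfies
$$\theta\operatorname{rank}P+\lambda N\omega(P)\ \ge\ \theta\operatorname{tr}P+\lambda\operatorname{tr}(PB)\ \ge\ p\,\Phi_p(y).$$

*Upper bound.* Fix a small $\delta>0$. Let a subscript $0$ denote restriction to the first $p_0$ coordinates, as in Lemma 3. In what follows, $C$ does not depend on $\delta$.

The function $\varphi(x)=\delta\log(1+e^{x/\delta})$ satisfies
$$x_+\le\varphi(x)\le x_++\delta,\qquad0<\varphi'(x)<1,\qquad x\varphi'(x)\ge\varphi(x)-2\delta .$$
Put
$$\Psi(y)=p^{-1}\{y(\operatorname{tr}H_0+\delta\rho N)-\operatorname{tr}\varphi(A_{y,0})\}.$$
Cauchy interlacing and Fact 1 give $|\Psi(y)-\Phi_p(y)|\le C\delta(1+|y|)$. By (8), for small $\delta$ the function $\Psi$ has a maximizer $\hat y$ with $|\hat y|\le C$, with high probability.

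Let $M=\varphi'(A_{\hat y,0})$ and $Q_0=I-M$. The equation $\Psi'(\hat y)=0$ says that
$$\operatorname{tr}(Q_0H_0)=-\delta\rho N.\tag{9}$$
It follows that
$$\begin{aligned}\theta\operatorname{tr}M+\lambda\operatorname{tr}(MB_0)&=\hat y\operatorname{tr}(MH_0)-\operatorname{tr}(MA_{\hat y,0})\\&\le p\{\Psi(\hat y)+2\delta\}\le p\{\mathcal V+C\delta+o(1)\}.\end{aligned}\tag{10}$$

We next show that $\alpha_{i0}'Q_0\beta_{i0}$ and $\beta_{i0}'M\beta_{i0}$ differ from their averages over $i$ by $o(1)$. With high probability, $\hat y$ and $\|A_{\hat y,0}\|$ are bounded. By the Weierstrass theorem, $M$ can then be approximated in operator norm, to any fixed accuracy, by a polynomial in $H_0,B_0$ of fixed degree with bounded coefficients. It is therefore enough to treat $\alpha_{i0}'W\beta_{i0}$ and $\beta_{i0}'W\beta_{i0}$ for a fixed word $W$ in $H_0,B_0$.

On the set $\{\|G\|\le C\}$, each of these is Lipschitz in $G$ for the Frobenius norm, with a constant independent of $p$. Extend it to a globally Lipschitz function. By Gaussian concentration and Fact 1, it lies within $p^{-1/4}$ of a constant, except with probability $O(e^{-c\sqrt p})$. Its law does not depend on $i$, so the same constant works for every $i$. A union bound proves the claim.

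By (9), we now have $\alpha_{i0}'Q_0\beta_{i0}+\delta\rho=o(1)$. This is the hypothesis of Lemma 3 with $\sigma_p=\delta$. The resulting shared score $P=I-Q$ satisfies
$$\operatorname{rank}P\le\operatorname{tr}M+3\delta p,$$
$$\beta_i'P\beta_i\le|\beta_i|^2-\beta_{i0}'Q_0\beta_{i0}+o(1)=N^{-1}\operatorname{tr}(MB_0)+3\delta+o(1).$$
Combining these with (10) and letting $\delta\downarrow0$ completes the proof. ∎

### D.2 Proof of Corollary 1

Let $\mathbf A$ and $\mathbf B$ have columns $\alpha_i$ and $\beta_i$. Write $\mathbf B=\rho\mathbf A+s\mathbf C$, where $s=\sqrt{1-\rho^2}$ and $\mathbf C$ is an independent copy of $\mathbf A$. Put $P=P_\alpha$ and $Q=I-P$. Since $P\mathbf B=\rho\mathbf A+sP\mathbf C$, Gaussian concentration conditional on $\mathbf A$ gives
$$\beta_i'P\beta_i=\rho^2+s^2\min(\nu,1)+o(1).$$
If $\nu\ge1$, this limit is $1$, and Theorem 2(b) gives the strict inequality.

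Suppose $\nu<1$. Take $(\theta,\lambda)=(0,1)$, let $y$ maximize $\Phi$, and write $A=A_y$. We have $\|QA_+P\|_F^2\le\|A\|\operatorname{tr}(QA_+)$ and $\|QA_-P\|_F^2\le\|A\|\operatorname{tr}(PA_-)$. Since $\operatorname{tr}(PH)=\operatorname{tr}H$,
$$\operatorname{tr}(PB)-p\,\Phi_p(y)=\operatorname{tr}(QA_+)+\operatorname{tr}(PA_-)\ \ge\ \frac{\|QAP\|_F^2}{2\|A\|}.\tag{11}$$

Because $Q\mathbf A=0$, we have
$$QAP=s\,Q\mathbf C\,U',\qquad U=(y/2-\rho)\mathbf A-sP\mathbf C .$$
Given $\mathbf A$, the Gaussian matrices $Q\mathbf C$ and $P\mathbf C$ are independent. Concentration of quadratic forms gives
$$p^{-1}\|U\|_F^2=(y/2-\rho)^2\nu+s^2\nu^2+o(1),$$
$$p^{-1}\|QAP\|_F^2=s^2(1-\nu)\,p^{-1}\|U\|_F^2+o(1)\ \ge\ s^4\nu^2(1-\nu)-o(1).$$
As $\|A\|\le C$ with high probability, dividing (11) by $p$ and taking limits yields $\nu(\rho^2+s^2\nu)>\mathcal V(0,1)$. ∎
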